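\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate,fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\ct}{^\dagger}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\MD}{\mathsf{MD}}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\FrN}[1]{\|#1\|_{\mathrm F}}

\title{A Depth-Independent Lower Bound on Qubit Influence\\ in Haar Random Quantum Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
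Consider a circuit of independent Haar random $k$-qubit gates, and the channel from one input qubit to one output qubit in its lightcone, with the other inputs fixed. Fefferman, Ghosh and Zhan showed that with probability $1-\gamma$ this channel retains a fraction $(2^{-D}\gamma)^{c_k}$ of the distance between every two states, where $D$ is the depth separating the qubits. We improve this bound in two ways.
\begin{itemize}
\item For $k\geq3$ and every $\eta\in(0,1]$, the fraction is at least $c_\eta^D\,2^{-(k-1)D}\gamma^{1+\eta}$, with $c_\eta>0$ independent of $k$. The factor $2^{-(k-1)D}$ is optimal up to a constant per gate, and the exponent of $\gamma$ cannot be taken below $1$.
\item For every $k\geq 2$, the fraction is at least $2^{-O(W)}\gamma^7$. Here $W\leq\min\{(k-1)D,n-1\}$ is a cut parameter of the $n$-qubit architecture. For constant $\gamma$, the order $\Theta(W)$ of the exponent is correct for every architecture and every state of the other inputs.
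\end{itemize}
The main tools are a dimension-free anti-concentration bound for one-qubit marginals of gates on at least three qubits and, for two-qubit gates, a potential built from mixed discriminants.
\end{abstract}

\section{Introduction}

Random quantum circuits are a standard model for the way local information gets lost in a many-body system. The simplest measure of this loss is how much a single output qubit still knows about a single input qubit. Averages of such quantities can be computed from second moments. It is harder to show that a typical circuit retains information about \emph{every} direction in the Bloch ball, which is the guarantee needed to recover the input from the output.

Throughout, $\mc C$ is a circuit on $n$ qubits with a fixed architecture, whose gates are independent Haar random unitaries on $k\geq2$ qubits. We fix an input wire $x$ and an output wire $y$ that are joined by a path through $D\geq1$ gates. The other inputs are in a fixed state $\tau$, which may be mixed or entangled. Let $\Phi_{\mc C}$ be the resulting channel from $x$ to $y$, and define the \emph{influence}
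\[
\iota(\mc C)=\min_{\rho\neq\rho'}\frac{\FrN{\Phi_{\mc C}(\rho)-\Phi_{\mc C}(\rho')}}{\FrN{\rho-\rho'}}.
\]
This is the smallest singular value of the $3\times3$ matrix $M$ by which $\Phi_{\mc C}$ acts on differences of Bloch vectors. The main theorem of Fefferman, Ghosh and Zhan \cite[Theorem 1.1]{FGZ} states that
\begin{equation}\label{eq:fgz}
\iota(\mc C)\geq(2^{-D}\gamma)^{c_k}\quad\text{with probability at least }1-\gamma.
\end{equation}
The exponent $c_k$ in their proof is of order at least $4^k$, and the bound tends to zero as the depth grows.

We replace the path by a thicker object and pay only for its boundary. A \emph{tube} is a nonempty set $T$ of gates, each of which lies on a path from $x$ to $y$ that uses only gates of $T$. A \emph{leak} is an output wire of a gate of $T$ that is neither $y$ nor an input of a gate of $T$. Let $w(T)$ be the number of leaks, and let $m(T)\leq w(T)$ be the number of gates that have one. The \emph{width} is $W=\min_Tw(T)$.

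\begin{theorem}\label{thm:main}
For every $\eta\in(0,1]$ there is $c_\eta\in(0,1)$, depending only on $\eta$, with the following property. In the setting above, for every tube $T$ and every $\gamma\in(0,1)$, with probability at least $1-\gamma$,
\[
\iota(\mc C)\geq
\begin{cases}
c_\eta^{\,m(T)}\;2^{-w(T)}\;\gamma^{1+\eta}&\text{if }k\geq3,\\[2pt]
c_\eta^{\,w(T)}\;\gamma^{6+\eta}&\text{if }k=2.
\end{cases}
\]
\end{theorem}

Three choices of tube show how this compares with \eqref{eq:fgz}.
\begin{itemize}
\item A path has $w\leq(k-1)D$ and $m\leq D$. This recovers \eqref{eq:fgz} for all $k\geq2$, and improves it to $c_\eta^D2^{-(k-1)D}\gamma^{1+\eta}$ for $k\geq3$.
\item The union of all paths from $x$ to $y$ has $w\leq n-1$, since a qubit that leaks from it never returns and is not the qubit of $y$. Hence $\iota(\mc C)\geq2^{-O(n)}\gamma^7$ at every depth.
\item An optimal tube gives $\iota(\mc C)\geq2^{-O(W)}\gamma^7$, with an absolute constant in the exponent.
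\end{itemize}

The next statement shows in what sense Theorem~\ref{thm:main} is tight. Its first two parts are second-moment calculations by a known method.

\begin{proposition}\label{prop:tight}\mbox{}
\begin{enumerate}[(a)]
\item For every $k\geq 2$, every architecture and every $\tau$, we have $\E\FrN{M}^2\leq3(2/3)^W$.
\item If $\tau$ is maximally mixed and $\mc C$ has $g$ gates, then $\E\FrN M^2\leq3\cdot2^g\,4^{-W}$.
\item If $k\geq3$, $\tau$ is maximally mixed and $\mc C$ is a single gate, then $\Pr[\iota(\mc C)\leq\eps]\geq a_k\eps$ for some $a_k>0$ and all $\eps\in(0,1)$.
\end{enumerate}
\end{proposition}

By (a), the typical influence is $2^{-\Theta(W)}$ in every architecture. A chain of $D$ gates, each of which meets $k-1$ new qubits, has $W=(k-1)D$. So by (b), the factor $2^{-(k-1)D}$ is optimal up to a constant per gate. By (c), the exponent of $\gamma$ cannot be below $1$ when $k\geq3$. We do not determine the best exponent of $\gamma$ for $k=2$.

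\subsection{Applications}

First, a second moment now certifies the typical behavior of the worst input direction, at a polynomial cost that does not depend on the depth or the gate size.

\begin{corollary}\label{cor:typical}
There is an absolute constant $C$ such that, in the setting above, with probability at least $1-\gamma$ we have $\iota(\mc C)\geq\gamma^7\big(\tfrac13\E\FrN M^2\big)^C$.
\end{corollary}

Second, the width determines the cost of reading an input qubit from an output qubit.

\begin{corollary}\label{cor:tomo}
In the setting above, suppose that the gates and $\tau$ are known. With probability at least $1-2\gamma$ over $\mc C$, the following both hold for procedures with success probability $2/3$. Every $\rho$ can be estimated to Frobenius error $\delta\in(0,1)$ from $2^{O(W)}\gamma^{-14}\delta^{-2}$ copies of $\Phi_{\mc C}(\rho)$. Distinguishing any two inputs requires $\Omega(\gamma^{1/2}(3/2)^{W/2})$ copies.
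\end{corollary}

For small constant $\gamma$ and $\delta$, polynomially many copies therefore suffice exactly when $W=O(\log n)$.

\subsection{Main Technical Tool: Anti-Concentration for One-Qubit Marginals}

Let $\sigma_0=I$, and let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices $X,Y,Z$.

\begin{theorem}\label{thm:anti}
Let $k\geq3$, let $A$ be a traceless Hermitian operator on $k$ qubits with $\FrN A=1$, and let $G\in\U(2^k)$ be Haar random. Define $b=b(G)\in\R^3$ by $b_a=\Tr[(\sigma_a\otimes I)GAG\ct]$. Then for every $p>-3$,
\[
\E\big[(2^{k/2}|b|)^p\big]\leq C_p,
\]
where $C_p$ depends only on $p$.
\end{theorem}

The point of the theorem is the range of $p$. We will need $p<-2$, which is beyond the reach of inequalities that hold for all polynomials of a given degree.

\subsection{Related Works}

The problem comes from \cite{FGZ}. So does the plan of following a three-dimensional space of operators through the circuit and multiplying negative moments. The tool used there is a Carbery--Wright type inequality on $\U(N)$ whose exponent deteriorates with $N$.

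Arunachalam, Huang and Sinha \cite[Theorem 1.2]{AHS} removed this deterioration. They proved that $\Pr[|P|\leq\eps\|P\|_\infty]\leq64N^2\eps^{1/(24\pi d)}$ for nonzero polynomials $P$ of degree $d$, and used it to learn brickwork circuits. Applied to $\det M$ along a path, their inequality gives $\iota(\mc C)\geq(2^{-kD}\gamma)^C$ for a large absolute constant $C$. This is the best bound that we know how to extract from earlier work. It still decays with the depth, and it does not reach the optimal exponents. For $k=2$ we use two ideas from their paper: finding one good setting of a few gates and then exposing those gates one at a time, and passing to a torus by the Weyl integration formula.

Second moments can be expanded as sums over trajectories of subsets of qubits; see Dalzell, Hunter-Jones and Brand\~ao \cite{DHB}. Napp \cite{Napp} used this expansion to bound variances of observables in general architectures, including a lower bound $2^{-O(n)}$ at every depth. We use the same expansion for Proposition~\ref{prop:tight}(a) and (b). Tubes are in the spirit of the minimal cut picture of entanglement growth \cite{NRVH} and of the operator trajectories of \cite{NRVZ}. These methods do not bound a smallest singular value from below.

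\section{Technical Overview}

\subsection{Paying Only for Leaks}
We follow the marginal of the evolved difference $\rho-\rho'$ on the wires that are currently inside the tube. A gate without a leak acts isometrically on this marginal. An entering wire can only increase its norm in Pauli coordinates. So it is enough to bound the loss at one gate with $\ell$ leaks, uniformly over a three-dimensional space of operators.

If one direction shrinks by a factor $\eps$, so does a spherical cap of area about $\eps^2$. By Theorem~\ref{thm:anti}, a fixed direction shrinks by $\eps2^{-\ell}$ with probability at most about $\eps^3$. Hence some direction does so with probability at most about $\eps$. This is a version of the familiar net argument for smallest singular values.

\subsection{Two-Qubit Gates}
For $k=2$ this one-gate estimate is false. There is a three-dimensional space of operators that loses a dimension under \emph{every} gate followed by a leak. Two-dimensional spaces, however, always survive a generic gate.

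We therefore replace the determinant of a Gram matrix by the mixed discriminant of three Gram matrices, attached to three sets of wires. We arrange that no gate leaks from all three sets. Where the tube narrows to one wire this is impossible, and we use a configuration of three gates instead. The result is a set of at most $5W$ gates that can make $|\det M|\geq2^{-O(W)}$ whatever the other gates are. Anti-concentration in these gates finishes the proof.

\section{Preliminaries}

We write $C$ and $c$ for positive constants that depend only on their subscripts and may change from line to line. Gates are applied one at a time. A \emph{wire} is a segment of a qubit line between consecutive gates, or between a gate and an end of the circuit.

Let $T$ be any set of gates containing a path from $x$ to $y$. Its \emph{internal} wires are $x$, $y$ and the wires joining two gates of $T$. The remaining outputs of its gates are its leaks, and the remaining inputs are its \emph{entering} wires. Each gate has as many inputs as outputs, so there are as many entering wires as leaks.

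\begin{lemma}\label{lem:prune}
Every such set $T$ contains a tube with no more leaks than $T$.
\end{lemma}
\begin{proof}
Deleting a gate with no internal output removes $k$ leaks and creates at most $k$. Deleting a gate with no internal input does the same for entering wires. The gates of the path are never deleted. When no deletion is possible, the remaining set is a tube.
\end{proof}

Let $\mc H_j$ be the real space of Hermitian operators on $j$ qubits. We use the coordinates $\Tr[PA]$, where $P$ ranges over the Pauli strings, and the corresponding Euclidean norm $|A|=2^{j/2}\FrN A$. A partial trace is then a coordinate projection.

For a set $S$ of simultaneously present wires, let $L_S:\R^3\to\mc H_{|S|}$ send $v$ to the marginal on $S$ of the evolved operator $\frac12(v\cdot\sigma)\otimes\tau$. Put $A_S=L_S^{\mathsf T}L_S$. Then
\begin{equation}\label{eq:gram}
A_{\{x\}}=I,\qquad A_{\{y\}}=M^{\mathsf T}M,\qquad A_S\preceq A_{S'}\ \text{ for }S\subseteq S'.
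\end{equation}
Also $\|M\|\leq1$, since channels contract the trace distance.

Suppose that $S$ is present just after a gate $G$ and contains $r$ of its outputs. If $r=0$, put $S^-=S$. Otherwise, obtain $S^-$ by replacing these outputs with all $k$ inputs of $G$. In that case
\begin{equation}\label{eq:step}
L_S=(\Pi_G\otimes\id)L_{S^-},
\end{equation}
where $\Pi_G:\mc H_k\to\mc H_r$ conjugates by $G$ and traces out the other $k-r$ outputs. If $r\in\{0,k\}$, then $A_S=A_{S^-}$ for every $G$.

\section{Anti-concentration Bound}

In this section we prove Theorem~\ref{thm:anti}. Put $d=2^{k-1}\geq4$. Let $Q$ be the upper right $d\times d$ block of $GAG\ct$, with blocks indexed by the first qubit.

\begin{lemma}\label{lem:three}
Let $u_1,u_2,u_3$ be three columns of a Haar random element of $\U(d)$, and let $w_1,w_2,w_3\in\C^d$ be fixed unit vectors. Then $\E\prod_{j=1}^3|u_j\ct w_j|^{-1}\leq Cd^{3/2}$.
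\end{lemma}
\begin{proof}
Write $|u_j\ct w_j|=r_jz_j$, where $r_j$ is the distance from $w_j$ to the span of $u_1,\dots,u_{j-1}$. Given these vectors, $z_j^2\sim\mathrm{Beta}(1,d-j)$. So $z_1,z_2,z_3$ are independent. The density of $z_j^2$ is at most $d$, which gives $\E z_j^{-11/6}\leq Cd^{11/12}$.

We have $r_1=1$, $r_2^2\sim\mathrm{Beta}(d-1,1)$ and $r_3^2\sim\mathrm{Beta}(d-2,2)$. The moments $\E r_2^{-11/2}$ and $\E r_3^{-11/3}$ are finite for $d=4$ and decrease with $d$. Apply H\"older's inequality to $(z_1z_2z_3)^{-1}$, $r_2^{-1}$ and $r_3^{-1}$ with exponents $11/6$, $11/2$ and $11/3$.
\end{proof}

\begin{lemma}\label{lem:block}
We have $\E\FrN Q^{-3}\leq C$ and $\E|Q_{11}Q_{22}Q_{33}|^{-1}\leq Cd^3$.
\end{lemma}
\begin{proof}
The operator $P=G\ct(\proj0\otimes I)G$ is a uniformly random projection of rank $d$. Work in an eigenbasis of $A$, with eigenvalues $\lambda_1\leq\dots\leq\lambda_{2d}$. Let $J_i$ be whichever of $\{1,\dots,d\}$ and $\{d+1,\dots,2d\}$ does not contain $i$. Then
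\[
2\FrN Q^2=\FrN{[P,A]}^2=\sum_{i,j}(\lambda_i-\lambda_j)^2|P_{ij}|^2\geq\sum_i(\lambda_i-\lambda_d)^2\,\theta_i,\qquad\theta_i=\sum_{j\in J_i}|P_{ij}|^2.
\]
Since $A$ is traceless, $\sum_i(\lambda_i-\lambda_d)^2\geq1$. By convexity it suffices to bound $\E\theta_i^{-3/2}$.

Given $P_{ii}$, the vector $(P_{ij})_{j\neq i}$ has squared length $P_{ii}(1-P_{ii})$ and a uniformly random direction. So $\theta_i$ is distributed as $\beta(1-\beta)\beta'$, with independent $\beta\sim\mathrm{Beta}(d,d)$ and $\beta'\sim\mathrm{Beta}(d,d-1)$. The moment of order $-3/2$ of $\mathrm{Beta}(d,d')$ is
\[
\frac{\Gamma(d-3/2)\,\Gamma(d+d')}{\Gamma(d)\,\Gamma(d+d'-3/2)},
\]
which is bounded for $d\geq4$ and $d'\leq d$. As $\beta(1-\beta)\geq\frac12\min\{\beta,1-\beta\}$, the first claim follows.

The law of $GAG\ct$ is invariant under block diagonal conjugation. Hence $Q$ has the law of $U\ct QV$, where $U,V\in\U(d)$ are independent Haar unitaries with columns $u_j,v_j$. Lemma~\ref{lem:three} gives
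\[
\E_U\prod_{j=1}^3|u_j\ct Qv_j|^{-1}\leq Cd^{3/2}\prod_{j=1}^3|Qv_j|^{-1}.
\]
By the singular value decomposition, $|Qv|^2=\FrN Q^2\sum_i\pi_i|w_i\ct v|^2$ for a probability vector $\pi$ and unit vectors $w_i$. By convexity, $|Qv|^{-1}\leq\FrN Q^{-1}\sum_i\pi_i|w_i\ct v|^{-1}$. Expanding the product and applying Lemma~\ref{lem:three} to $V$ gives the bound $Cd^3\FrN Q^{-3}$. Now average over $Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anti}]
We first treat $p\geq0$. An $L$-Lipschitz real function on $\U(N)$, with the Frobenius metric, exceeds its mean by $t$ with probability at most $\exp(-(N-2)t^2/(24L^2))$ \cite[Theorem 5.17]{Meckes}. Each $\pm b_a$ has mean zero and is $2$-Lipschitz, so the claim follows.

For negative $p$, let $b^{(j)}\in\R^3$ be the Bloch vector of the $2\times2$ matrix $(I\otimes\langle j|)GAG\ct(I\otimes|j\rangle)$. Then $b=\sum_{j=1}^db^{(j)}$ and $|b^{(j)}|\geq2|Q_{jj}|$. Multiply $G$ on the left by $\sum_jV_j\otimes\proj j$, where the $V_j\in\U(2)$ are independent and Haar random. This preserves the law of $G$ and rotates the vectors $b^{(j)}$ independently and uniformly. So $b$ is a random flight in $\R^3$, and
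\[
\varphi(t):=\E e^{i\langle t,b\rangle}=\E\prod_{j=1}^d\frac{\sin(|t||b^{(j)}|)}{|t||b^{(j)}|}.
\]
We have $\sin^{-2}u\geq u^{-2}+1/3$. For $|u|<\pi$ this follows from $\sin^{-2}u=\sum_{m\in\mathbb Z}(u-m\pi)^{-2}$ by pairing $m$ with $-m$, and for $|u|\geq\pi$ it is trivial. The $j$-th factor above therefore has modulus at most $(1+|t|^2|Q_{jj}|^2)^{-1/2}$. For a set $J$ of indices, convexity gives
\[
\prod_{j\in J}(1+|t|^2|Q_{jj}|^2)^{-1/2}\leq|t|^{-1}\Big(\sum_{j\in J}|Q_{jj}|^2\Big)^{-1/2}\leq|t|^{-1}|J|^{-3/2}\sum_{j\in J}|Q_{jj}|^{-1}.
\]
Use this for three disjoint sets of size $d/4$. The diagonal entries of $Q$ are exchangeable, so Lemma~\ref{lem:block} yields
\[
|\varphi(t)|\leq8d^{-3/2}|t|^{-3}\,\E|Q_{11}Q_{22}Q_{33}|^{-1}\leq Cd^{3/2}|t|^{-3}.
\]
Since also $|\varphi|\leq1$, we get $|\varphi(\sqrt d\,t)|\leq C|t|^{-q}$ for $0<q<3$. With $g$ a standard Gaussian vector in $\R^3$,
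\[
\Pr[\sqrt d\,|b|\leq\eps]\leq\sqrt e\;\E e^{-d|b|^2/(2\eps^2)}=\sqrt e\;\E\varphi(\sqrt d\,g/\eps)\leq C\eps^q\,\E|g|^{-q}=C_q\eps^q.
\]
Choose $q\in(-p,3)$ and integrate this tail bound.
\end{proof}

\section{Mixing Bound for Gates on at Least Three Qubits}

The case $k\geq3$ of Theorem~\ref{thm:main} follows from an estimate for a single gate.

\begin{lemma}\label{lem:gate}
Let $k\geq3$, and let $\Pi_G$ trace out $\ell$ outputs, where $1\leq\ell<k$. Let $\mc E$ be a Euclidean space, and let $F\subseteq\mc H_k\otimes\mc E$ be a three-dimensional subspace. Let $\lambda(G)$ be the smallest singular value of $\Pi_G\otimes\id$ on $F$. Then for Haar random $G$ and $0<s<1$,
\[
\E\,\lambda(G)^{-s}\leq C_s2^{s\ell}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $k\geq3$]
At each time, let $S$ be the set of internal wires of $T$ that are present. It starts as $\{x\}$, ends as $\{y\}$, and changes only at gates of $T$. Each such gate has an internal output, and the set before the gate is contained in $S^-$, where $S$ is the set after it.

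By \eqref{eq:gram} and \eqref{eq:step}, a gate without a leak does not decrease $A_S$. At a gate $G$ with $\ell$ leaks, choose $F$ containing the range of $L_{S^-}$. This range is determined by the earlier gates. Then $A_S\succeq\lambda(G)^2A_{S^-}$, and Lemma~\ref{lem:gate} bounds the conditional expectation of $\lambda(G)^{-s}$ given those gates. Hence $\iota(\mc C)$ is at least the product of these $m(T)$ factors $\lambda(G)$, and
\[
\E\,\iota(\mc C)^{-s}\leq C_s^{m(T)}2^{sw(T)}.
\]
Apply Markov's inequality with $s=1/(1+\eta)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gate}}

Let $r=k-\ell$ and $\kappa^2=(4^r-1)/(4^k-1)$, so that $\frac344^{-\ell}\leq\kappa^2\leq1$. We may assume that the first output is retained. For a nonzero traceless $A\in\mc H_k$, define $b(G)$ by the formula in Theorem~\ref{thm:anti}. A Haar random $V$ on the retained qubits spreads the squared norm of $\Pi_GA$ evenly, on average, over the $4^r-1$ nonidentity coordinates. Therefore
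\[
\frac{|\Pi_GA|^2}{\kappa^2|A|^2}=\frac{4^k-1}{3\cdot4^k}\;\E_V\frac{2^k|b((V\otimes I)G)|^2}{\FrN A^2}.
\]
Let $p\in(-3,0)\cup[2,\infty)$, so that $u\mapsto u^{p/2}$ is convex. Jensen's inequality and Theorem~\ref{thm:anti} give $\E\big(|\Pi_GA|/(\kappa|A|)\big)^p\leq C_p$.

Let $\Pi_G'$ be $\Pi_G$ with all nonidentity output coordinates divided by $\kappa$, and let $\Lambda$ be the restriction of $\Pi_G'\otimes\id$ to $F$. Then $\lambda(G)\geq\kappa\mu$, where $\mu$ is the smallest singular value of $\Lambda$. Expand a unit vector $\zeta\in F$ in an orthonormal basis of $\mc E$, and split each coefficient into its scalar and traceless parts. This writes $|\Lambda\zeta|^2$ as a convex combination of $1$ and ratios of the above form, with weights independent of $G$. Convexity now gives
\begin{equation}\label{eq:moments}
\E|\Lambda\zeta|^p\leq C_p\qquad\text{for }p\in(-3,0)\cup[2,\infty).
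\end{equation}
Summing over an orthonormal basis of $F$ shows that $\E\|\Lambda\|^p\leq C_p$ for $p\geq2$.

Almost surely $\Lambda\neq0$. Let $t>0$ satisfy $\mu\leq t\leq\|\Lambda\|$. Consider the unit vectors within distance $t/\|\Lambda\|$ of a minimizer of $|\Lambda\zeta|$. They satisfy $|\Lambda\zeta|\leq2t$, and they have normalized measure $t^2/(4\|\Lambda\|^2)$ in the unit sphere of $F$. Letting $t$ decrease to $\mu$, we obtain
\[
\mu^{-s}\leq32\int\|\Lambda\|^2\,|\Lambda\zeta|^{-2-s}\,\mathrm d\zeta.
\]
Since $2+s<3$, H\"older's inequality and \eqref{eq:moments} bound the expectation of the integrand by $C_s$. \qed

\section{Mixing Bound for Two-Qubit Gates}

Let $k=2$. Fix a tube $T$ with $W$ leaks and, subject to this, with the fewest gates. If both outputs of a gate enter the same gate, replace the two by a single Haar random gate. This preserves the law of $\mc C$. It does not increase $W$, since a tube contains both gates or neither. So we assume that there is no such pair.

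\begin{proposition}\label{prop:control}
There is a set of at most $5W$ gates, depending only on the architecture and on $x,y$, with the following property. For every $\tau$ and all values of the other gates, these gates can be chosen so that $|\det M|\geq c^W$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $k=2$]
Let $0<s<1/6$, and let $h$ be a trigonometric polynomial of degree at most $3$ with $h(0)\neq0$. Factoring $h$ gives
\[
\frac{|h(\theta)|}{|h(0)|}\geq\prod_j\frac{|e^{i\theta}-z_j|}{1+|z_j|},
\]
with at most six factors. For uniform $\theta$, each factor is below $\eps$ with probability at most $C\eps$. H\"older's inequality gives $\E|h|^{-s}\leq C_s|h(0)|^{-s}$, which holds trivially if $h(0)=0$.

Fix the gates outside the set in Proposition~\ref{prop:control}, and let $G^*$ be the chosen value of a gate $G$ in the set. By the Weyl integration formula, we can sample $G$ as $G^*V\mathrm{diag}(e^{i\theta_1},\dots,e^{i\theta_4})V\ct$, where $V$ is Haar random and the angles have a bounded joint density independent of $V$. Given all the matrices $V$, the function $\det M$ is a trigonometric polynomial of degree at most $3$ in each of at most $20W$ angles. Its modulus at the origin is at least $c^W$. Integrating one angle at a time, and using $\|M\|\leq1$, we get
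\[
\E\,\iota(\mc C)^{-s}\leq\E|\det M|^{-s}\leq C_s^W.
\]
Markov's inequality with $s=1/(6+\eta)$ gives the theorem for the optimal tube, and hence for every tube.
\end{proof}

\subsection{Local Estimates}

We use the standard isomorphism $\mathfrak{su}(4)\cong\mathfrak{so}(6)=\Lambda^2\R^6$, under which conjugation by $\U(4)$ becomes the action of $SO(6)$. Up to sign, the fifteen nonidentity Pauli strings correspond to the elements $e_i\wedge e_j$, that is, to the edges of the complete graph on $\{1,\dots,6\}$. The strings $\sigma_a\otimes I$ form the triangle $123$, the strings $I\otimes\sigma_b$ form the triangle $456$, and $\sigma_a\otimes\sigma_b$ is the edge $\{a,3+b\}$. Two distinct strings anticommute exactly when their edges meet. Every permutation of the vertices is induced, up to signs, by a unitary conjugation.

\begin{remark}
The span of $Z\otimes X$, $Z\otimes Y$ and $Z\otimes Z$ is $e_3\wedge\mathrm{span}(e_4,e_5,e_6)$. After any rotation, its projection to $\Lambda^2\R^3$ lies in a space $u\wedge\R^3$, which has dimension at most two. So Lemma~\ref{lem:gate} fails for $k=2$.
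\end{remark}

Call $A\in\mc H_2$ \emph{flat} if it is traceless and $A^2$ is a multiple of $I$. The \emph{components} of $\zeta\in\mc H_2\otimes\mc E$ are its contractions with linear functionals on $\mc E$. Call $\zeta$ flat if all its components are flat. Below, $\Pi_G$ traces out one specified output.

\begin{lemma}\label{lem:generic}
Let $F\subseteq\mc H_2\otimes\mc E$ be a subspace. Suppose that $\dim F\leq2$, or that $\dim F=3$ and $F$ contains a vector that is not flat. Then $\Pi_G\otimes\id$ is injective on $F$ for almost every $G\in\U(4)$.
\end{lemma}
\begin{proof}
We claim that for $A\neq0$ the set $\{G:\Pi_GA=0\}$ has codimension at least $2$, and at least $3$ if $A$ is not flat. The set is empty unless $A$ is traceless. For traceless $A$, the map $G\mapsto GAG\ct$ is a fibre bundle over the orbit of $A$. So it suffices to bound the codimension of $\{B:\Tr_2B=0\}$ in this orbit.

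At a point $B$, the differential $K\mapsto\Tr_2\,i[K,B]$ maps onto the traceless part of $\mc H_1$, unless $B$ commutes with $(v\cdot\sigma)\otimes I$ for some $v\neq0$. Near a zero where the differential is onto, the codimension is $3$. Every other zero has the form
\[
\proj u\otimes B_++\proj{u^\perp}\otimes B_-,\qquad\Tr B_+=\Tr B_-=0.
\]
If such zeros exist, $A$ has eigenvalues $\pm\alpha,\pm\beta$ with $\alpha\geq\beta\geq0$ and $\alpha>0$. These zeros form a set of dimension at most $2+2+2=6$. The orbit has dimension $12$ if $\alpha>\beta>0$, dimension $10$ if $\beta=0$, and dimension $8$ in the flat case $\alpha=\beta$. This proves the claim.

Consider the semialgebraic set of pairs $([\zeta],G)\in\mathbb P(F)\times\U(4)$ with $(\Pi_G\otimes\id)\zeta=0$. Apply the claim to a suitable component of $\zeta$. The fibre over $[\zeta]$ has dimension at most $14$, and at most $13$ if $\zeta$ is not flat. Under either hypothesis, the flat points of $\mathbb P(F)$ form an algebraic set of dimension at most $1$. So the set of pairs has dimension at most $15$. Its projection to the $16$-dimensional group $\U(4)$ has measure zero.
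\end{proof}

The \emph{mixed discriminant} $\MD$ is the symmetric trilinear form on real symmetric $3\times3$ matrices with $\MD(A,A,A)=\det A$. Mixed discriminants of positive semidefinite matrices are nonnegative, and hence monotone in each argument \cite{Bapat}. For a unit vector $u$, the number $3\,\MD(A,B,uu^{\mathsf T})$ is the two-dimensional mixed discriminant of the forms $A$ and $B$ restricted to $u^\perp$.

\begin{lemma}\label{lem:mixed}
Let $S_1,S_2,S_3$ be sets of wires present just after a two-qubit gate $G$, and suppose that one of them contains both outputs of $G$ or neither. For all values of the earlier gates, $G$ can be chosen so that
\[
\MD(A_{S_1},A_{S_2},A_{S_3})\geq c\;\MD(A_{S_1^-},A_{S_2^-},A_{S_3^-}).
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:generic}, for any two planes in $\mc H_2\otimes\R^{32}$, each with its own choice of discarded output, one $G$ makes both maps $\Pi_G\otimes\id$ injective. Take the lesser of their smallest singular values and maximize it over $G$. This is a positive continuous function of the two planes, so by compactness it is at least some $c_0\in(0,1]$. The same constant works for planes in any $\mc H_2\otimes\mc E$, because a plane involves at most $32$ dimensions of $\mc E$.

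Say that $S_3$ contains both outputs or neither, so $A_{S_3}=A_{S_3^-}$. One of the three terms $\lambda uu^{\mathsf T}$ in its spectral decomposition contributes at least a third of $\MD(A_{S_1^-},A_{S_2^-},A_{S_3^-})$. For each $i\in\{1,2\}$ such that $S_i$ contains exactly one output, take a plane containing $L_{S_i^-}(u^\perp)$. The first paragraph gives a $G$ with $A_{S_i}\succeq c_0^2A_{S_i^-}$ as forms on $u^\perp$ for both $i=1,2$. Monotonicity gives the lemma with $c=c_0^4/3$.
\end{proof}

\begin{lemma}\label{lem:gadget}
On three qubits $p,q,l$, apply a gate $H$ to $(p,q)$, then $K$ to $(p,l)$, then $G$ to $(p,q)$, and keep only $p$. For every three-dimensional space $F\subseteq\mc H_3$ of traceless operators, the gates can be chosen so that the resulting map has smallest singular value at least $c$ on $F$.
\end{lemma}
\begin{proof}
By compactness it suffices to make the map injective on each $F$. If all operators in $F$ act only on $l$, swaps and identities do this. Otherwise choose $\zeta=\sum_{\mu=0}^3A_\mu\otimes\sigma_\mu\in F$, with $A_\mu$ acting on $(p,q)$, such that some $A_\nu$ is not scalar. The conjugates of a nonzero traceless operator span all traceless operators. So by analyticity, for almost every $H$,
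\begin{equation}\label{eq:nonzero}
\Tr[PHA_\nu H\ct]\neq0\quad\text{for all fifteen nonidentity strings }P.
\end{equation}
We show that:
\begin{enumerate}[(i)]
\item for some $H$, the operator $H\zeta H\ct$ is not flat, with components taken on $(p,l)$;
\item for some $H$ and $K$, the operator $\Tr_l[KH\zeta H\ct K\ct]$ is not flat.
\end{enumerate}
By analyticity, both then hold for almost all choices. Two applications of Lemma~\ref{lem:generic}, first to $K$ and then to $G$, complete the proof.

Expanding the square shows that a flat operator $(\alpha\cdot\sigma)\otimes I+I\otimes(\beta\cdot\sigma)+\sum_{a,b=1}^3\Gamma_{ab}\,\sigma_a\otimes\sigma_b$ satisfies
\begin{equation}\label{eq:flat}
\Gamma^{\mathsf T}\alpha=0,\qquad\Gamma\beta=0,\qquad\mathrm{cof}\,\Gamma=\alpha\beta^{\mathsf T},
\end{equation}
where $\mathrm{cof}\,\Gamma$ is the cofactor matrix.

For (i), consider the component of $H\zeta H\ct$ along $Z$ on qubit $q$. The operator $A_0$ is traceless. If it is nonzero, this component has nonzero trace for some $H$, and we are done. If $A_0=0$, put $\omega(P)=(\Tr[PHA_\mu H\ct])_{\mu=1}^3$. Up to a common factor, the component has $\alpha=0$ and $\beta=\omega(I\otimes Z)$, and the rows of $\Gamma$ are $\omega(\sigma_a\otimes Z)$.

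Suppose it is flat for every $H$. By \eqref{eq:flat}, $\omega(X\otimes Z)$ is then parallel to $\omega(Y\otimes Z)$ and orthogonal to $\omega(I\otimes Z)$. Multiply $H$ on the left by unitaries that permute the six vertices. It follows that $\omega$ takes parallel values on any two adjacent edges, and orthogonal values on any two disjoint edges. By \eqref{eq:nonzero} we may assume that all values are nonzero. The edges $12$, $23$ and $34$ then give a contradiction.

For (ii), fix $H$ satisfying \eqref{eq:nonzero}. Let $N$ and $N'$ be the components of $H\zeta H\ct$ along $I$ and $Z$ on qubit $q$. Neither is scalar, as both have a nonzero coefficient on $X\otimes\sigma_\nu$. For the string $P$ on $(p,l)$ corresponding to an edge $ij$, put
\[
s_{ij}=\Tr[PKNK\ct]\,\Tr[PKN'K\ct].
\]
These numbers are nonzero for almost every $K$. Suppose the operator in (ii) is flat for every $K$. Then $\Gamma^{\mathsf T}\alpha=0$ gives $s_{12}+s_{23}+s_{13}=0$. Permuting the vertices, we find that $s$ sums to zero on every triangle.

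Let $d_i=\sum_{j\neq i}s_{ij}$. Summing over the four triangles that contain $ij$ gives $2s_{ij}=-d_i-d_j$. The triangle equations now say that any three of the $d_i$ sum to zero. Hence all $d_i$ vanish, and so do all $s_{ij}$, a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:control}}

All paths in this proof use only gates of $T$. The wires that lie on every path from $x$ to $y$ divide $T$ into \emph{blocks}, which follow each other in time. Consider a block with first wire $e$, last wire $e'$ and $w$ leaks. It also has $w$ entering wires. We select at most $5w$ of its gates and show that, whatever the other gates are, the selected ones can be chosen so that
\begin{equation}\label{eq:blockgoal}
\det A_{\{e'\}}\geq c^w\det A_{\{e\}}.
\end{equation}
Treating the blocks in order then proves the proposition.

If the block is a single gate, then $w=1$, and the identity or the swap works. Otherwise its first gate has two internal outputs. Let $H$ be the last gate of the block with two internal outputs. Each later gate of the block has one internal output and one leak. So the outputs of $H$ continue along unique paths $P_1,P_2$ until these first meet at a gate $G$, and then along a unique path $P_3$ to $e'$.

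By our initial reduction, at least one gate lies strictly between $H$ and $G$ on $P_1\cup P_2$. For such a gate $K$, let $l$ be its input that is not on these paths. Let $S$ be the set of internal wires among $l$ and the two inputs of $H$.

\paragraph{Step 1: Choosing $K$.} We choose $K$ so that
\begin{equation}\label{eq:nocut}
\text{no wire other than $e$ lies on all paths from $e$ to $S$.}
\end{equation}
If no wire other than $e$ lies on all paths from $e$ to $H$, any $K$ works. Otherwise let $f$ be the earliest such wire. Let $T_f$ be the set of gates of $T$ that can be reached from $x$ only through $f$.

The wire $f$ lies strictly between $e$ and $e'$, so some path from $x$ to $y$ avoids it. That path lies in $T\setminus T_f$. The only wire that can lead from $T\setminus T_f$ into $T_f$ is $f$. Suppose that $G\in T_f$. Deleting $T_f$ would then remove the leak of $G$ and create at most one leak. By Lemma~\ref{lem:prune}, this contradicts the minimality of $T$.

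Hence some path from $e$ to $G$ avoids $f$, and therefore avoids $H$. It joins $P_1\cup P_2$ through the input $l$ of an intermediate gate $K$. We choose this $K$. A wire $f'$ violating \eqref{eq:nocut} would lie on all paths from $e$ to $H$. Since $f$ is the earliest such wire, every path from $e$ to $f'$ would contain $f$. Our path to $l\in S$ avoids $f$, and so it avoids $f'$. This proves \eqref{eq:nocut}.

\paragraph{Step 2: The end of the block.} Select all gates on $P_1\cup P_2\cup P_3$, including $H$. There are at most $w+1$ of them. Apart from $H$, $K$ and $G$, set each to the identity or the swap, so that it carries its path forward, and regard it as a relabeling of wires.

Now the outputs of $H$ go directly to $K$ and $G$, and the internal output of $K$ goes directly to $G$. By commuting gates on disjoint qubits, we postpone $H$ until just before $K$ and advance $G$ to just after $K$. These three gates form the configuration of Lemma~\ref{lem:gadget}. By that lemma and \eqref{eq:gram}, once all earlier gates are fixed, $H$, $K$ and $G$ can be chosen so that
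\begin{equation}\label{eq:end}
\det A_{\{e'\}}\geq c\det A_S.
\end{equation}

\paragraph{Step 3: Labeling the wires.} Let $T'$ be the set of gates of the block from which a path leads to $S$. It contains none of the gates selected in Step 2, because all internal wires leaving those gates stay on $P_1\cup P_2\cup P_3$. In the new order, all gates of $T'$ precede $H$. If $T'$ is empty, then $S=\{e\}$ and we are done.

At each time from just before the first gate of $T'$ to just after the last, let $B$ be the set of present wires that belong to $S$ or are internal inputs of gates of $T'$. This set starts as $\{e\}$, ends as $S$, and changes only at gates of $T'$. It meets every path from $e$ to $S$. So by \eqref{eq:nocut}, we have $|B|\geq2$ just after each gate of $T'$.

Go through $T'$ from the last gate to the first, keeping a label in $\{0,1,2\}$ on each wire of $B$. Start with label $0$ on all of $S$. At each gate, its outputs in $B$ are replaced by its internal inputs, of which there is at least one. There are three cases.
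\begin{enumerate}[(a)]
\item Exactly one output is in $B$. If its label is $0$, first change it to a label in $\{1,2\}$ that some other wire of $B$ does not carry. This is possible since $|B|\geq2$. The inputs inherit the label of the output.
\item Both outputs are in $B$ and have the same label. The inputs inherit it.
\item Both outputs are in $B$ and have different labels. The inputs get label $0$.
\end{enumerate}
For $i=1,2$, let $R_i$ be the set of wires of $B$ whose label is not $i$. The rules keep both sets nonempty. Thus $R_1=R_2=B$ both when $B=\{e\}$ and at the final time, when $B=S$.

Select the gates of types (a) and (c). Going backwards, $|B|$ gains one for each gate of type (a) and loses one for each entering wire. It goes from $|S|\geq1$ to $1$, so there are at most $w$ gates of type (a). The number of nonzero labels starts at zero. It rises by at most two in case (a), does not rise in case (b), and falls in case (c). So there are at most $2w$ gates of type (c). In total we have selected at most $4w+1\leq5w$ gates, using only the architecture.

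\paragraph{Step 4: The potential.} Now go forwards through $T'$ and follow
\[
\Psi=\MD(A_{R_1},A_{R_2},A_B).
\]
It starts at $\det A_{\{e\}}$ and ends at $\det A_S$. Take the three sets just after a gate. In case (a), use them with the changed label; this only shrinks a set, so it gives a lower bound for $\Psi$ after the gate. In all cases, the three sets before the gate are contained in $R_1^-$, $R_2^-$ and $B^-$, respectively. In case (c) this holds because each $R_i$ contains an output.

At a gate of type (b), each set contains both outputs or neither, so $\Psi$ does not decrease, whatever the gate is. At a gate of type (a), one of $R_1,R_2$ contains no output. At a gate of type (c), the set $B$ contains both. So by Lemma~\ref{lem:mixed}, each selected gate can be chosen in turn so that $\Psi$ loses at most a constant factor. Hence $\det A_S\geq c^{3w}\det A_{\{e\}}$. Together with \eqref{eq:end}, this proves \eqref{eq:blockgoal}. \qed

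\section{Tightness and Applications}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Fix $a\in\{1,2,3\}$. Let $p_S$ be the expected squared Frobenius norm of the marginal on $S$ of the evolved operator $(\sigma_a/\sqrt2)\otimes\tau$. Then $\E\FrN M^2$ is the sum of $p_{\{y\}}$ over the three values of $a$. For a set $S$ of input wires, $p_S=0$ if $x\notin S$, and $p_S=\Tr[\tau_{S\setminus\{x\}}^2]\leq1$ otherwise.

Let $S$ contain $j\geq1$ outputs of a gate and miss the other $\ell=k-j$. Let $S^\circ$ be $S$ without these outputs. On two copies of the gate's qubits, the Haar twirl of the swap of $j$ qubits is a combination of the full swap and the identity. Taking traces against these two operators gives
\[
p_S=\alpha\,p_{S^-}+\beta\,p_{S^\circ},\qquad\alpha=\frac{\sinh jh}{\sinh kh},\quad\beta=\frac{\sinh\ell h}{\sinh kh},\quad h=\ln2.
\]
Expand $p_{\{y\}}$ backwards as a sum over histories. Suppose a history ends in a set that contains $x$. The gates at which it took the first term then contain a path from $x$ to $y$, and their number of leaks is the sum $w$ of their values of $\ell$. By Lemma~\ref{lem:prune}, $w\geq W$.

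For (a), the ratio $\cosh(u+h)/\cosh u$ increases with $u$ and equals $3/2$ at $u=h/2$. Hence
\[
\frac{1-\beta}{\alpha}=\frac{\cosh((\ell+j/2)h)}{\cosh(jh/2)}\geq(3/2)^\ell.
\]
So the weights of all histories sum to at most $1$ even after each $\alpha$ is multiplied by $(3/2)^\ell$. This gives $p_{\{y\}}\leq(2/3)^W$.

For (b), use $\alpha\leq2^{-\ell}$ and $\beta\leq2^{-j}$. Suppose a contributing history drops $r$ wires through second terms. It ends with $1+w-r$ wires, and so contributes at most $2^{-w}2^{-r}2^{-(w-r)}=4^{-w}$. There are at most $2^g$ histories.

For (c), we may take $x$ and $y$ on the same qubit. The identity gate has $\det M=1$. Now let two other qubits control a rotation of this qubit by $\pi$ about the direction $u$ of one of the four vertices of a regular tetrahedron. For this gate, $M$ is the average of $2uu^{\mathsf T}-I$, which is $-I/3$. Write the gate as $e^{iK}$.

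For all $G$ in some neighborhood $O$ of the identity, $\det M$ changes sign along the curve $Ge^{itK}$, $0\leq t\leq1$. On these curves $\iota$ is Lipschitz with a common constant $L\geq1$. So $\iota\leq\eps$ on a set of $t$ of measure at least $\eps/L$. By invariance of the Haar measure,
\[
\Pr[\iota(G)\leq\eps]=\int_0^1\Pr[\iota(Ge^{itK})\leq\eps]\,\mathrm dt\geq\Pr[G\in O]\,\eps/L.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:typical} and~\ref{cor:tomo}]
Theorem~\ref{thm:main} with $\eta=1$ gives $\iota(\mc C)\geq2^{-CW}\gamma^7$ with probability at least $1-\gamma$. Combining this with Proposition~\ref{prop:tight}(a) proves Corollary~\ref{cor:typical}.

On the same event, estimate the Bloch vector of $\Phi_{\mc C}(\rho)$ to error $\delta\,\iota(\mc C)$. Pauli measurements on $O(\delta^{-2}\iota(\mc C)^{-2})$ copies suffice. Inverting the known affine map on Bloch vectors gives the estimate of $\rho$.

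By Proposition~\ref{prop:tight}(a) and Markov's inequality, $\|M\|^2\leq3\gamma^{-1}(2/3)^W$ with probability at least $1-\gamma$. The trace distance between $N$ copies of two outputs is at most $N\|M\|$. This gives the lower bound in Corollary~\ref{cor:tomo}.
\end{proof}

\end{document}
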